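# Online POMDP planning whose return is monotone in the computation budget

Claude

*Autonomous unpublished manuscript*

Abstract— **An online planner that is given more computation can earn a smaller return. This happens even to Anytime Error Minimization Search 2 (AEMS2), although its error bound improves with the budget. We modify AEMS2 so that, in every partially observable Markov decision process (POMDP), extra expansions at any set of time steps never decrease the expected closed-loop return. The near-optimality exponent is preserved. For constant budgets, we obtain the same properties with stationary policies. In the second part of the paper we prove a converse. A convergent planner that is monotone, even a randomized one, cannot change the distribution of its first action until its budget suffices to prove that one action is at least as good as another. For deterministic planners, monotonicity costs a factor of order $1/(1-\gamma)$ in worst-case loss, where $\gamma$ is the discount factor. No planner that relies only on a simulator is both monotone and convergent.**

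## I. Introduction

Online POMDP planners search a tree of future actions and observations, apply one action, and search again [3]. Their guarantees are error bounds that shrink as computation grows [4]–[7]. For AEMS2 [2], Páll, Tamás, and Buşoniu [1] proved a bound $\tilde O(n^{-1/\beta})$ after $n$ expansions, where $\beta$ is a near-optimality exponent.

A shrinking bound does not imply a growing return. In the home assistance simulations of [1], the mean return of AEMS2 falls from 9.920 to 9.874 when the time per step rises from 500 to 750 ms, and the confidence intervals are disjoint. This effect, called lookahead pathology, is known in game trees [9], single-agent search [10], and Monte-Carlo tree search [11]. Yet monotone quality is a basic requirement for anytime algorithms [8]. We ask whether it can be guaranteed in closed loop, where the value of an action depends on the planner's own later decisions.

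Our first contribution is a positive answer. We give a variant of AEMS2 whose expected return is nondecreasing in the budget of each time step, in every POMDP (Theorem 4). At a chosen minimum budget it coincides with AEMS2. Each of its decisions converges at the rate of [1], with the exponent taken uniformly over reachable beliefs (Theorem 5). For constant budgets, we also give a memoryless planner whose value is monotone at all beliefs simultaneously (Theorem 7).

Our second contribution shows that monotonicity requires certification. The variant above changes its action only when its bounds prove that action suboptimal. Theorem 9 shows that the budget must suffice for such a certificate, on every individual problem and even for randomized planners. We then determine the worst-case price of monotonicity for deterministic planners, show that variable budgets require memory, and rule out monotone versions of sparse sampling [18] and POMCP [5].

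To our knowledge, earlier guarantees compare a planner with the optimum or with a fixed base policy, as in rollout [12] and the choice function framework [13]. They do not order the returns obtained at different budgets. The closest analogue of our question is monotone learning: Bousquet et al. [14] make any classification algorithm monotone in the sample size by cautiously replacing an incumbent hypothesis. Theorem 12 shows that the counterpart for sample-based planning is false. We borrow the separation test from B* [15] and the stored plan from fortified rollout [12]. Penalties for leaving a default policy appear in [16]. The converse starts from the low-degree representation of query algorithms [17].

Section II gives the background, Section III the monotone planners, and Section IV the converse results. Section V concludes.

## II. Background

### A. POMDPs and planning trees

A POMDP has finitely many states, $M\ge2$ actions, $N$ observations, rewards in $[0,1]$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$.

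A node $y$ is a possible action-observation history, with depth $d(y)$ and belief $x(y)$. Action $u$ earns the expected reward $\rho(y,u)$ and leads to a child $y'\in\mathcal C(y,u)$ with probability $p(y')$. The discounted reward along the path to $y$ is $r(y)$. Optimal values are denoted $V^*(y)$ and $Q^*(y,u)$, and $v^*=V^*(y_0)$ at the root $y_0$. The *regret* of an action is $\Delta(y,u)=V^*(y)-Q^*(y,u)$.

Expanding a node reveals its rewards, its transition probabilities, and bounds $0\le\underline V\le V^*\le\bar V\le H$ at its children. The bounds are functions of the belief. In a finite tree, set $b=\bar V$ at the leaves, and at expanded nodes set

$$b(y,u)=\rho(y,u)+\gamma\sum_{y'\in\mathcal C(y,u)}p(y')b(y'),\qquad b(y)=\max_u b(y,u).$$

Define $l$ in the same way from $\underline V$. Then $l(y,u)\le Q^*(y,u)\le b(y,u)$.

*Assumption 1:* The lower bound is consistent: $\max_u[\rho(y,u)+\gamma\sum_{y'}p(y')\underline V(y')]\ge\underline V(y)$ for all $y$.

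Thus an expansion never decreases any $l$-value. The assumption holds for $\underline V=0$ and for the blind policy bound [1].

### B. AEMS2 and its exponent

A tree policy $h$ from $y$ selects one action at each of its inner nodes and contains all children of that action. Its leaf $\bar y$ contributes $P(\bar y)\gamma^{d(\bar y)}[\bar V(\bar y)-\underline V(\bar y)]$, where the probability $P$ and the depth are measured from $y$. The diameter $\delta(h)$ is the sum of these contributions.

An *AEMS2 iteration at $y$* follows actions maximizing $b$ to obtain a policy $h^\dagger$, and expands its leaf of largest contribution. AEMS2 returns an action maximizing $l(y,\cdot)$. Ties are always broken in a fixed order.

Following [1], let $\alpha(\bar y)$ be the supremum of $\delta(h)$ over finite policies from $y$ in which $\bar y$ is a leaf of largest contribution. Let $Y_\varepsilon(y)$ contain the nodes $\bar y$ that have $\alpha(\bar y)\ge\varepsilon$ and lie on an infinite policy of value at least $V^*(y)-\alpha(\bar y)$. The argument of [1, Lemma 3] gives, for any current tree:

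$$b(y)-l(y)\ge\varepsilon\ \Longrightarrow\ \text{an AEMS2 iteration at } y \text{ expands a node of } Y_\varepsilon(y).\tag{1}$$

Indeed, the lower bound of $h^\dagger$ is $b(y)-\delta(h^\dagger)\le l(y)$, so the expanded leaf has $\alpha\ge\delta(h^\dagger)\ge\varepsilon$. Continuing $h^\dagger$ optimally earns at least $b(y)-\delta(h^\dagger)\ge V^*(y)-\alpha$.

Since the closed loop visits many beliefs, we use $\Gamma(\varepsilon)=\sup_y|Y_\varepsilon(y)|$. The problem has exponent $\beta$ if $\Gamma(\varepsilon)=\tilde O(\varepsilon^{-\beta})$. Note that $\Gamma(\varepsilon)$ is finite for $\varepsilon>0$. A policy has at most $N^j$ leaves of depth at most $j$, so $\alpha(\bar y)\le N^j\gamma^{d(\bar y)}H+\gamma^jH$ for every $j$. This bounds the depth of the nodes in $Y_\varepsilon(y)$.

### C. Closed-loop monotonicity

Fix a minimum budget $m\ge1$. A *schedule* is a sequence $\mathbf n=(n_0,n_1,\dots)$ of integers $n_k\ge m$. At step $k$, a planner at node $y_k$ is told $n_k$, but not the later budgets. It makes at most $n_k$ expansions in the subtree of $y_k$, parents before children, and chooses $u_k$. Node $y_k$ must have been expanded before the planner acts.

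The planner may randomize and keep any memory. It knows $M,N,\gamma$ and otherwise learns about the problem only through expansions. Let $J(\mathbf n)$ be its expected discounted return, and let $J_n=J(n,n,\dots)$.

*Definition 2:* A planner is called:

- *monotone* if, in every POMDP, $J(\mathbf n)\le J(\mathbf n')$ whenever $n_k\le n_k'$ for all $k$;
- *weakly monotone* if, in every POMDP, $J_n$ is nondecreasing in $n$;
- *convergent* if, in every POMDP and for all $k$ and $n_0,\dots,n_{k-1}$, we have $\mathrm E\,\Delta(y_k,u_k)\to0$ as $n_k\to\infty$.

Convergence concerns every decision, so it excludes planning once and never replanning.

Define $\Phi_k(\mathbf n)=\mathrm E[r(y_k)+\gamma^kQ^*(y_k,u_k)]$. The Bellman equation gives $\Phi_k-\Phi_{k+1}=\gamma^{k+1}\mathrm E\,\Delta(y_{k+1},u_{k+1})$, and therefore

$$J=\Phi_k-\sum_{j>k}\gamma^j\,\mathrm E\,\Delta(y_j,u_j)=v^*-\sum_{j\ge0}\gamma^j\,\mathrm E\,\Delta(y_j,u_j).\tag{2}$$

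AEMS2 is not even weakly monotone. Take $N=1$, $\gamma>1/2$, and the uninformed bounds $0$ and $H$. Let the first action select one of the reward sequences $(\frac12,0,1,1,\dots)$ and $(0,1,0,0,\dots)$, with later actions having no effect. AEMS2 expands the root, the first child, and the second child, in that order. Hence $J_2=\frac12+\gamma^2H$ and $J_3=\gamma$. For $\gamma=0.95$, one more expansion reduces the return from 18.55 to 0.95.

## III. Monotone Planners and Their Analysis

### A. Variable budgets

Algorithm 1 maintains an incumbent action $a$ and *switches* only when $a$ is proved suboptimal. It passes on the tree $\mathcal T_c$ as it stood when the incumbent was last chosen. Expansions made after that moment therefore have no influence on later steps.

**Algorithm 1** Monotone AEMS, one time step

```
Input: node y, inherited tree T rooted at y (initially a leaf), budget n ≥ m
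 1: run m AEMS2 iterations at y
 2: a ← argmax_u l(y,u);  Tc ← T
 3: for i = m+1, ..., n do
 4:     u† ← argmax_u b(y,u)
 5:     y' ← node of C(y,a) ∪ C(y,u†) with the largest gap b(y') − l(y')
 6:     run one AEMS2 iteration at y', and update the bounds up to y
 7:     if b(y,a) < l(y) then
 8:         a ← argmax_u l(y,u);  Tc ← T          (switch)
 9:     end if
10: end for
Output: a. The next step inherits the subtree of Tc at the observed child.
```

When all budgets equal $m$, this is AEMS2 with subtree reuse. We first show, by the usual rollout argument, that a stored lower bound is achieved whatever the later budgets are.

*Lemma 3:* Let $\ell_k$ be the $l$-value of $y_k$ in the final tree $\mathcal T_c$ of step $k$. For every schedule, the expected return from step $k$ onward, given $y_k$, is at least $\ell_k$.

*Proof:* Action $u_k$ maximizes $l(y_k,\cdot)$ in $\mathcal T_c$. The tree stored at step $k+1$ contains the inherited one. By Assumption 1, $\ell_{k+1}$ is thus at least the $l$-value of $y_{k+1}$ in $\mathcal T_c$. Hence $\ell_k\le\rho(y_k,u_k)+\gamma\,\mathrm E[\ell_{k+1}\mid y_k]$. Iterating proves the claim, since the $\ell_j$ are bounded. ■

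*Theorem 4:* Algorithm 1 is monotone. In particular, under every schedule it earns at least as much as AEMS2 with subtree reuse and budget $m$.

*Proof:* Run two copies with schedules $\mathbf n\le\mathbf n'$, and give them the same observations while their actions agree. If they begin step $k$ at the same node with the same tree, their first $n_k$ iterations coincide. If the second copy makes no switch in its remaining iterations, they also apply the same action and store the same tree.

Let $\kappa$ be the first step at which the second copy does switch after iteration $n_\kappa$. Whether $\kappa=k$ is determined by the history $y_k$. The copies earn the same rewards before step $\kappa$, and forever if $\kappa=\infty$.

Condition on $\kappa=k$ and $y_k=y$. The first copy applies the action $a$ that the second copy rejects at its first extra switch. With the bounds evaluated at that switch,

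$$Q^*(y,a)\le b(y,a)<l(y)\le\ell'_k,$$

where $\ell'_k$ is the value finally stored by the second copy. From step $k$ onward, the first copy earns at most $Q^*(y,a)$ in expectation. The second earns at least $\ell'_k$ by Lemma 3. Averaging over $k$ and $y$ completes the proof. ■

The same proof covers budgets that are functions of the history. It also allows any deterministic choice of expanded nodes that does not depend on the budget. The particular choice in lines 4–6 preserves the convergence rate.

*Theorem 5:* If $n_k>m+MN\,\Gamma(\varepsilon)$, Algorithm 1 has $\Delta(y_k,u_k)\le2\varepsilon$. If this holds at every step, then $v^*-J(\mathbf n)\le2H\varepsilon$. In particular, the algorithm is convergent, and for a problem with exponent $\beta>0$ its regret is $\tilde O(n_k^{-1/\beta})$.

*Proof:* By (1), an iteration whose gap in line 5 is at least $\varepsilon$ expands a new node of $Y_\varepsilon(y')$, for one of the at most $MN$ children $y'$ of $y$. So some iteration has a smaller gap.

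At the start of that iteration, $b(y,u)-l(y,u)\le\varepsilon$ for both $u=a$ and $u=u^\dagger$. Also $b(y,a)\ge l(y)$, because $a$ has just been chosen or has just survived the test. Therefore

$$l(y,a)\ge l(y)-\varepsilon\ge l(y,u^\dagger)-\varepsilon\ge b(y)-2\varepsilon\ge V^*(y)-2\varepsilon .$$

Neither expansions nor switches decrease the $l$-value of the incumbent, so the final action has regret at most $2\varepsilon$. The bound on $J$ follows from (2), and the rate follows by inverting $\Gamma$. ■

When $\beta=0$, inverting $\Gamma$ gives stretched-exponential convergence, as in [1].

### B. Constant budgets without memory

Without a stored tree, a planner has no record of the plan that justified a switch. We replace that record by a penalty, which turns approximate values into an exact policy improvement. Let $D$ be the smallest positive integer with $2\gamma^DH^2\le1$.

*Lemma 6:* Let $\pi$ be a deterministic stationary policy, and let $V^*-\varepsilon\le\widehat V\le V^*$. Subtract a penalty $\eta=\varepsilon/H$ from the reward whenever the action differs from that of $\pi$. Let $\pi'(x)$ be the first action of an optimal $D$-step lookahead from $x$, with these rewards and terminal values $\widehat V$. Then, in the original problem and at every reachable belief,

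$$V^{\pi'}\ge V^\pi\qquad\text{and}\qquad V^{\pi'}\ge V^*-2\varepsilon .$$

*Proof:* Mark penalized values by the subscript $\eta$. We have $V^*-\varepsilon\le V^*_\eta\le V^*$, so $|\widehat V-V_\eta^*|\le\varepsilon$. The lookahead thus computes $Q^*_\eta$ within $\gamma^D\varepsilon$, and $\pi'$ has penalized regret at most $2\gamma^D\varepsilon$ everywhere. Applying (2) to the penalized problem,

$$V_\eta^{\pi'}\ge V^*_\eta-2\gamma^D\varepsilon H\ge V_\eta^*-\eta .$$

Since $V^{\pi'}\ge V_\eta^{\pi'}$, the second claim follows.

Let $g=V^{\pi'}-V^\pi$. If $\pi'(x)\ne\pi(x)$, then $\pi'$ pays a penalty immediately, whereas $\pi$ never pays one. Hence

$$V^{\pi'}(x)\ge V_\eta^{\pi'}(x)+\eta\ge V_\eta^*(x)\ge V^\pi(x).$$

If $\pi'(x)=\pi(x)$, then $g(x)=\gamma\,\mathrm E\,g(x')$ for the next belief $x'$. Together, these give $\inf g\ge\min\{0,\gamma\inf g\}$, so $g\ge0$. ■

*Theorem 7:* Suppose a bound $\Gamma(\varepsilon)\le\varphi(\varepsilon)\varepsilon^{-\beta}$ is known for $\varepsilon\le1$, where $\beta>0$ and $\varphi\ge1$ is nonincreasing and polylogarithmic in $1/\varepsilon$. Then there are deterministic stationary policies $\pi^{(n)}$, each computed with at most $n$ expansions per step, such that at every reachable belief

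$$V^{\pi^{(n+1)}}\ge V^{\pi^{(n)}},\qquad V^*-V^{\pi^{(n)}}=\tilde O(n^{-1/\beta}).$$

*Proof:* Put $G=(MN)^D$ and $\varepsilon_j=(2G)^{-j/\beta}$. Let $\pi_0$ always apply the same action. Obtain $\pi_j$ from $\pi_{j-1}$ by Lemma 6 with accuracy $\varepsilon_j$. For $\widehat V$, run AEMS2 from a fresh tree until its root gap is at most $\varepsilon_j$, and take the root $l$-value. By (1), this costs at most $\Gamma(\varepsilon_j)$ expansions.

The lookahead has at most $G$ inner nodes, where $\pi_{j-1}$ is computed recursively, and at most $G$ leaves. So the cost of $\pi_j$ satisfies $c_j\le G[1+c_{j-1}+\Gamma(\varepsilon_j)]$, with $c_0=0$. Consequently,

$$c_j\le\sum_{i=1}^jG^{j-i+1}\,2\varphi(\varepsilon_j)(2G)^i\le4G\varphi(\varepsilon_j)\varepsilon_j^{-\beta}=:\bar c_j .$$

Take $\pi^{(n)}=\pi_j$ for the largest $j\ge1$ with $\bar c_j\le n$, or $\pi_0$ if there is none. Lemma 6 gives monotonicity and a loss of at most $2\varepsilon_j$. Finally, $\varepsilon_j^{-\beta}\le n<8G^2\varphi(\varepsilon_{j+1})\varepsilon_j^{-\beta}$, so $\varepsilon_j=\tilde O(n^{-1/\beta})$. ■

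No prior knowledge is needed if $\widehat V$ is computed by breadth-first search. The proof then applies to every POMDP, with constant $\varphi$ and the exponent of uniform planning, $\beta_{\rm u}=\log(MN)/\log(1/\gamma)$.

## IV. What Monotonicity Requires

In this section the bounds are uninformed: $\underline V=0$ and $\bar V=H$.

### A. Certificates are necessary

A randomized planner might try to avoid certificates by shifting a little probability toward whichever action looks better. We rule this out in two steps. First, no shift is possible near a tie, because unseen rewards can break the tie either way. Second, a function built from few queries that vanishes near ties must also vanish far from them. The next lemma supplies the second step.

Let $W=\prod_{i\in I}W_i$ be a finite product of cubes, and write $w_B$ for the coordinates of $w$ in $B\subseteq I$. A function *vanishes near* a point if it is zero on a neighborhood of that point in $W$.

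*Lemma 8:* Let $\mathcal B$ be a nonempty family of subsets of $I$, and let $F(w)=\sum_{B\in\mathcal B}F_B(w_B)$ for arbitrary functions $F_B$. Let $\Omega\subseteq W$. Suppose that for each $w\in\Omega$ and $B\in\mathcal B$, some continuous path in $\Omega$ starts at $w$, keeps $w_B$ fixed, and ends at a point near which $F$ vanishes. Then $F$ vanishes near every point of $\Omega$.

*Proof:* For $A\subseteq I$ and $w,v\in W$, define the mixed difference

$$\partial_A(w,v)=\sum_{A'\subseteq A}(-1)^{|A'|}F(v_{A'},w_{I\setminus A'}).$$

Call $A$ *flat at $q$* if $\partial_A(w,v)=0$ for all $w,v$ in some neighborhood of $q$. We prove by downward induction on $|A|$ that every $A$ is flat at every point of $\Omega$. The case $A=\emptyset$ is the lemma.

If $A$ is contained in no member of $\mathcal B$, each $F_B$ ignores some coordinate of $A$. Its terms cancel in pairs, so $\partial_A\equiv0$.

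Otherwise, take $B\in\mathcal B$ containing $A$. For $i\notin A$, the quantity $\partial_{A\cup\{i\}}(w,v)$ is the difference between $\partial_A(w,v)$ and its value after $w_i$ is replaced by $v_i$. By induction, each $q\in\Omega$ has an open product neighborhood on which all these differences vanish. There, $\partial_A(w,v)$ depends only on $(w_A,v_A)$. Hence, for $q'$ in this neighborhood with $q'_A=q_A$, the set $A$ is flat at $q'$ if and only if it is flat at $q$.

Flatness of $A$ is therefore locally constant along the path given for $B$. It holds at the end of the path, so it holds at the start. ■

In the next statement, every tree has at least its root expanded.

*Theorem 9:* Consider any monotone and convergent planner, possibly randomized, and any POMDP.

(i) Suppose every tree with at most $n$ expansions has $l(y_0,u')<b(y_0,u)$ for all $u,u'$. Then $u_0$ has the same distribution for all budgets $m\le n_0\le n$.

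(ii) Suppose $V^*(y)<b(y,u)$ for every node $y$ of depth less than $K$, every $u$, and every tree rooted at $y$ with at most $n$ expansions. Then $y_K$ has the same distribution under all schedules with $n_0+\dots+n_{K-1}\le n$.

*Proof:* In case (i), put $K=1$. Fix a schedule $\mathbf n$ as in the statement. We compare it with $\mathbf m=(m,m,\dots)$.

*A family of problems.* Take $L\ge n$. Use the nodes of depth at most $L$ as states, with their original transition probabilities, followed by an absorbing state with reward zero. The rewards at depths less than $L$ form a free table $w$, with one coordinate in $[0,1]^M$ per node. The rewards at depth $L$ form a free table $\theta$. Every such problem is a finite POMDP. Let $w^0$ be the original rewards, and let $Q_w,V_w$ be the optimal values when $\theta\equiv\frac12$.

Let $\mathcal B$ consist of the nonempty, parent-closed sets of at most $n$ nodes. In its first $K$ steps, the planner expands a member of $\mathcal B$. It therefore never sees $\theta$ in these steps, and at $w^0$ it behaves as in the original POMDP. For $d(y)=k<K$, define

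$$F_{y,u}(w)=\mathrm P_{\mathbf n}(y_k=y,u_k=u)-\mathrm P_{\mathbf m}(y_k=y,u_k=u).$$

Each probability is a sum over sequences of expansions, actions, and observations. The probability of one sequence depends on $w$ only at the nodes it expands. So $F_{y,u}$ has the form required by Lemma 8.

*Behavior near ties.* Call $w$ *$k$-tied* if $Q_w(y,u)=V_w(y)$ for all $u$ and all $y$ of depth $k$. We claim:

(∗) Let $w$ be $k$-tied. If $k>0$, assume that all functions $F$ of depth $k-1$ vanish near $w$. Then all functions $F$ of depth $k$ vanish near $w$.

First, $\Phi_k(\mathbf n)\ge\Phi_k(\mathbf m)$ in every problem. To see this, replace the budgets after step $k$ in both schedules by common values, which leaves $\Phi_k$ unchanged. By convergence, these values can be chosen one after another so that all later expected regrets are below any given $\zeta>0$. Apply monotonicity and (2), and let $\zeta\to0$.

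Now take $w'$ close to $w$. Adding $t$ to $\theta$ everywhere below $(y,u)$ adds $\gamma^{L-k}t$ to $Q^*(y,u)$. So for every sufficiently small vector $\xi$, some $\theta$ gives $Q^*(y,u)=V_w(y)+\xi_{y,u}$ at depth $k$ in the problem $(w',\theta)$. In that problem,

$$0\le\Phi_k(\mathbf n)-\Phi_k(\mathbf m)=\sum_{y,u}F_{y,u}(w')\big[r(y)+\gamma^kV_w(y)+\gamma^k\xi_{y,u}\big].$$

The sum $\sum_uF_{y,u}(w')$ is the difference between the two probabilities of reaching $y$. It is zero for $k=0$, and zero by assumption for $k>0$. Thus $\sum_{y,u}F_{y,u}(w')\xi_{y,u}\ge0$ for all small $\xi$, which proves (∗).

*Part (i).* Let $q_B^-(u)$ and $q_B^+(u)$ be the values of $Q_w(y_0,u)$ after all coordinates outside $B$ are set to 0 and to 1, respectively. Define

$$\Omega=\{w:\ q_B^-(u')\le q_B^+(u)\ \text{for all }B\in\mathcal B\text{ and all }u,u'\}.$$

At $w^0$, these values are within $\gamma^LH$ of the $l$- and $b$-values obtained by expanding $B$. The hypothesis consists of finitely many strict inequalities, so $w^0\in\Omega$ for large $L$.

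Fix $w\in\Omega$ and $B\in\mathcal B$. The intervals $[q_B^-(u),q_B^+(u)]$ have a common point $v$. For each $u$, move the coordinates below $u$ and outside $B$ linearly toward 0 or toward 1, until $Q_w(y_0,u)=v$. This value changes monotonically and piecewise linearly, and different actions use disjoint coordinates.

Order these motions as follows. First lower the values that exceed $v$, starting with the largest and letting others join when their level is reached. Keep the moving values equal, pausing the others whenever one crosses a constant piece. Throughout this phase, every action $u$ already moved has the largest value. For such $u$ and any $B'\in\mathcal B$,

$$q^+_{B'}(u)\ge Q_w(y_0,u)\ge Q_w(y_0,u')\ge q^-_{B'}(u').$$

For an unmoved $u$, the value $q^+_{B'}(u)$ is unchanged, and no $q^-_{B'}(u')$ has increased. So the path stays in $\Omega$. Next raise the values below $v$, starting with the smallest. The symmetric argument applies.

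The path keeps $w_B$ fixed and ends at a $0$-tied point. By (∗) and Lemma 8, $F_{y_0,u}(w^0)=0$ for all $u$.

*Part (ii).* Define the decreasing sets

$$\Omega_k=\{w\ge w^0:\ V_w(y)=V_{w^0}(y)\text{ whenever }d(y)\le k\}.$$

All contain $w^0$. We prove by induction on $k<K$ that the functions $F$ of depth $k$ vanish near every point of $\Omega_k$.

Fix $w\in\Omega_k$ and $B\in\mathcal B$. For a pair $(y,u)$ of depth $k$, raise the coordinates below $(y,u)$ and outside $B$ linearly toward 1. Initially $Q_w(y,u)\le V_{w^0}(y)$. If the motion were completed, we would have

$$Q_w(y,u)\ge b(y,u)-\gamma^{L-k}H>V^*(y)+\gamma^{L-k}H\ge V_{w^0}(y).$$

Here $V^*$ and $b$ refer to the original problem, with $y$ and its descendants in $B$ expanded. For large $L$, the strict inequality holds for all of the finitely many choices of $y,u,B$.

Stop the motion as soon as $Q_w(y,u)=V_{w^0}(y)$, and repeat for every pair of depth $k$. No value $V_w$ at depth at most $k$ changes, so the path stays in $\Omega_k$. Its endpoint is $k$-tied and, if $k>0$, lies in $\Omega_{k-1}$. Claim (∗) and Lemma 8 complete the induction. Evaluating at $w^0$ for $k=K-1$ proves (ii). ■

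The threshold in part (i) is exact, apart from the case of equal bounds. Let $m=1$, and suppose a tree with $n\ge2$ expansions has $b(y_0,u)<l(y_0,u')$. At step 0, let Algorithm 1 start with incumbent $u$ and expand this tree first. The planner remains convergent. It also remains monotone, since Theorem 4 uses Lemma 3 only after a switch. It applies $u$ with budget 1 and another action with budget $n$.

### B. The price of monotonicity

From now on, $m=1$. Let $e_n=n^{-1/\beta_{\rm u}}=\gamma^{\log_{MN}n}$.

*Theorem 10:* Let $\gamma\ge\frac12$. Over deterministic, monotone, convergent planners, the minimax loss satisfies

$$10^{-3}\min\{H,H^2e_n\}\ \le\ \inf_{\text{planner}}\ \sup_{\text{POMDP}}\ (v^*-J_n)\ \le\ 4\min\{H,H^2e_n\}.$$

Without monotonicity, a loss of at most $2He_n$ is achievable.

*Proof:* For the upper bounds, let Algorithm 1 always expand a shallowest leaf. After $n$ expansions, all leaves have depth at least $\log_{MN}n-1$. Thus $b(y,u)-l(y,u)\le2He_n$ at the current node for all $u$. As in Theorem 5, every regret is at most $4He_n$, so the loss is at most $4H^2e_n$. It is also at most $H$. If we instead always choose the $l$-maximizing action and store the whole tree, Lemma 3 bounds the loss by $2He_n$.

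For the lower bound, fix a planner and put

$$K=\lceil H\rceil,\qquad d=2+\lceil\log_{MN}(2Kn)\rceil,\qquad\eta=\min\{\tfrac12,\gamma^dH/4\}.$$

Let all observations be uniform. Let $\mathcal D$ contain the nodes of depth at most $K$ that the planner can reach when all budgets are 1 and all rewards are zero. Now give reward 0 to every action at nodes of $\mathcal D$, and reward $\eta$ everywhere else. This is a finite POMDP, with $V^*=\gamma\eta H$ on $\mathcal D$ and $V^*=\eta H$ outside it. With unit budgets the planner expands only the nodes it visits, so it still has $y_K\in\mathcal D$.

We check the hypothesis of Theorem 9(ii) for $Kn$ expansions. From any $(y,u)$, choose the second action so as to leave $\mathcal D$, if still in it, and then act uniformly at random. This earns at least $V^*(y)-\gamma\eta$. Each node $d$ steps below $y$ is reached with probability at most $(MN)^{2-d}$, so the node reached is unexpanded with probability at least $\frac12$. Since $b(y,u)$ is the optimal value when unexpanded nodes pay 1,

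$$b(y,u)\ge V^*(y)-\gamma\eta+\tfrac12(1-\eta)\gamma^dH>V^*(y).$$

Therefore $y_K\in\mathcal D$ with budget $n$ as well. The loss is at least $\gamma\eta H(1-\gamma^K)\ge0.3\,\eta H$, because $\gamma^K\le1/e$. Finally, $\log_2K\le H$ and $\gamma^H\ge\frac14$ give $\gamma^d\ge\gamma^{4+H}e_n\ge e_n/64$. Hence $\eta\ge\min\{1,He_n\}/256$, and the bound follows. ■

Subtree reuse is usually regarded as a way to save time. For monotonicity under variable budgets, some memory is necessary. Call a planner *memoryless* if $u_k$ depends only on $y_k$, $n_k$, the expansions made at step $k$, and fresh randomness.

*Proposition 11:* For $M=2$ and $N=1$, no memoryless planner is monotone and convergent.

*Proof:* Let all rewards be zero except at depth 2. With budget 1, the first two decisions do not depend on those rewards. Choose a root action $a$ that then has probability at most $\frac12$. At the child of $a$, choose an action $a'$ that has probability $g\le\frac12$. Pay 1 after $(a,a')$, pay 0 after $a$ followed by the other action, and pay $\frac34$ if the root action is not $a$.

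Let $f(n_0)$ be the probability of $a$. Then

$$J(n_0,1,1,\dots)=\gamma^2\left[\tfrac34-(\tfrac34-g)f(n_0)\right].$$

Since $a$ is the unique optimal action, convergence gives $f(n_0)\to1$. But $f(1)\le\frac12$, so a large $n_0$ decreases the return. ■

### C. Sampling-based planners

Sparse sampling reaches any given accuracy with a budget independent of $N$ [18]. This is incompatible even with weak monotonicity.

We also consider *simulator planners*, such as POMCP with a cap on simulator calls. Their budget counts calls. Each call takes an action and a state already encountered, and returns a reward, a sampled next state, and an observation. The planner has no other information about the states or the model.

*Theorem 12:* Let $M=2$, and consider weakly monotone planners, possibly randomized.

(i) For every planner using expansions and every $d\ge1$, some POMDP with $N$ observations has $v^*-J_n\ge\gamma^d/2$ for all $n\le N^d/2$.

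(ii) For every simulator planner, there is a three-state problem in which $v^*-J_n$ is positive and independent of $n$.

*Proof:* In both constructions, only the first action affects the rewards. Let $F$ be the probability of action 1 with budget $n$, minus its probability with budget 1. Then

$$0\le J_n-J_1=F\cdot[Q^*(y_0,1)-Q^*(y_0,2)].\tag{3}$$

So $F=0$ whenever rewards invisible at step 0 can give the bracket either sign.

(i) Use uniform observations. At depth $d$, pay $w(u_0,z_1,\dots,z_d)\in[0,1]$, a function of the first action and the observations. At a depth $L>\max\{d,N^d\}$, pay $\theta_{u_0}\in[0,1]$. All other rewards are zero. Then $Q^*(y_0,u)=\gamma^d\bar w_u+\gamma^L\theta_u$, where $\bar w_u$ is the mean of the $N^d$ entries of action $u$. By (3), $F$ vanishes near every $w$ with $\bar w_1=\bar w_2$.

An expansion reveals at most one entry of $w$, so $F$ is a sum of functions of at most $n$ entries each. If any $n\le N^d/2$ entries are held fixed, the others can be moved continuously until both means equal $\frac12$. Lemma 8, with $\Omega$ the whole cube, gives $F\equiv0$.

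With budget 1 the planner sees no entry of $w$. Pick an action that then has probability at most $\frac12$, and set its entries to 1. Set the other entries and $\theta$ to 0. The loss is at least $\gamma^d/2$.

(ii) The initial state pays zero. Action $u$ leads to:

- an absorbing state with reward 1, with probability $p_u$;
- a chain of $n$ zero-reward states ending in an absorbing state with reward $\theta_u$, with probability $q$;
- an absorbing state with reward 0, otherwise.

Thus $Q^*(y_0,u)=\gamma H(p_u+q\gamma^n\theta_u)$. At step 0, the rewards $\theta$ cannot be seen in $n$ calls. Summing over the possible outcomes of the calls shows that $F$ is a polynomial in $(p_1,p_2,q)$. By (3), it vanishes whenever $|p_1-p_2|<q\gamma^n$. These parameters include a nonempty open set, so $F\equiv0$.

Set $q=0$. Only three states are now reachable, and the problem no longer depends on $n$. The probability of action 1 is therefore the same polynomial in $(p_1,p_2)$ for every budget. No polynomial equals 1 on $p_1>p_2$ and 0 on $p_1<p_2$. Hence, for some $p_1\ne p_2$, the worse action keeps a fixed positive probability. ■

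## V. Conclusions and Future Work

Lookahead pathology can be removed from online POMDP planning without changing the near-optimality exponent. Deterministic bounds of the kind AEMS2 maintains are sufficient for this, and samples alone are not.

The converse results concern exact monotonicity, hard budgets, and planners that access the model only through queries. The decreases in return that they force may be very small, so approximate monotonicity and budgets imposed in expectation deserve separate study. It also remains open whether randomization reduces the factor $H$ in Theorem 10, and whether the large constant $G$ in Theorem 7 can be avoided. Algorithm 1 has not been tested experimentally, and the home assistance task of [1] would be a natural first test.

## References

[1] E. Páll, L. Tamás, and L. Buşoniu, "Analysis and a home assistance application of online AEMS2 planning," in *IROS*, 2016.

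[2] S. Ross and B. Chaib-draa, "AEMS: An anytime online search algorithm for approximate policy refinement in large POMDPs," in *IJCAI*, 2007, pp. 2592–2598.

[3] S. Ross, J. Pineau, S. Paquet, and B. Chaib-draa, "Online planning algorithms for POMDPs," *Journal of Artificial Intelligence Research*, vol. 32, pp. 663–704, 2008.

[4] L. Buşoniu and R. Munos, "Optimistic planning for Markov decision processes," in *AISTATS*, 2012, pp. 182–189.

[5] D. Silver and J. Veness, "Monte-Carlo planning in large POMDPs," in *NIPS*, 2010, pp. 2164–2172.

[6] A. Somani, N. Ye, D. Hsu, and W. S. Lee, "DESPOT: Online POMDP planning with regularization," in *NIPS*, 2013, pp. 1772–1780.

[7] M. Barenboim and V. Indelman, "Online POMDP planning with anytime deterministic optimality guarantees," arXiv:2310.01791.

[8] S. Zilberstein, "Using anytime algorithms in intelligent systems," *AI Magazine*, vol. 17, no. 3, 1996.

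[9] D. S. Nau, "An investigation of the causes of pathology in games," *Artificial Intelligence*, vol. 19, no. 3, pp. 257–278, 1982.

[10] V. Bulitko, L. Li, R. Greiner, and I. Levner, "Lookahead pathologies for single agent search," in *IJCAI*, 2003, pp. 1531–1533.

[11] K. P. N. Nguyen and R. Ramanujan, "Lookahead pathology in Monte-Carlo tree search," in *ICAPS*, 2024, arXiv:2212.05208.

[12] D. P. Bertsekas, J. N. Tsitsiklis, and C. Wu, "Rollout algorithms for combinatorial optimization," *Journal of Heuristics*, vol. 3, 1997.

[13] M. Issakkimuthu, A. Fern, and P. Tadepalli, "The choice function framework for online policy improvement," in *AAAI*, 2020, arXiv:1910.00614.

[14] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer, "Monotone learning," in *COLT*, 2022, arXiv:2202.05246.

[15] H. Berliner, "The B* tree search algorithm: A best-first proof procedure," *Artificial Intelligence*, vol. 12, 1979.

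[16] A. Jacq, J. Ferret, O. Pietquin, and M. Geist, "Lazy-MDPs: Towards interpretable RL by learning when to act," in *AAMAS*, 2022.

[17] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.

[18] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.
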